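# Beyond Trusting the Log: Minimax-Optimal Defenses against Offline Attacks on Warm-Start Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake records in a warm-start log can take control of standard bandit algorithms. Discarding the log removes the threat, but this is not an option when the problem is too large to explore from scratch. We determine, up to logarithmic factors, the minimax regret under offline injection for contextual bandits and reinforcement learning with arbitrary finite model classes. The genuine data need to cover only one good policy, and the fakes may far outnumber them. Suppose the genuine log is worth $m$ episodes of that policy, the class has log-size $d$, and there are $T$ online episodes. For short deployments, forcing average regret $\epsilon$ on the best learner costs $\tilde\Theta(\epsilon m)$ fake records. Past an explicit threshold on $T$, the cost jumps to $\tilde\Theta(\epsilon^2m\min\{m,T\}/d)$, or to $\tilde\Theta(\epsilon^2mT/d)$ if the attacker cannot read the log. For bandits in this regime, favorable fake feedback is necessary and sufficient: an optimal attack uses only maximal rewards, while any amount of suppression fails.

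## 1 Introduction

Bandit and reinforcement learning (RL) systems are usually initialized from historical logs, and outsiders can often add records to those logs. Zeng et al. (2026) showed that a sublinear number of valid fake records, inserted before deployment, makes UCB, Thompson Sampling and $\epsilon$-greedy play a chosen arm almost always. They also showed that an efficient attack on UCB must promote that arm when its mean is near the bottom of the reward range.

Their learners trust the log, and their clean log is small. They left two questions open: whether a defense can resist injection while keeping the benefit of a warm start, and how the attack cost depends on the size and distribution of the clean data.

These questions matter most when the log is indispensable. In a general class of log-size $d$, learning from scratch can take $e^{\Omega(d)}$ episodes. A clean log that covers one good policy reduces this to a number of samples linear in $d$. Robust offline methods keep this benefit only while the corrupted fraction is small. Once the fakes outnumber the records of the good policy, neither the log nor online interaction suffices alone. We therefore ask:

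> *How many fake records does it take to destroy a warm start when the learner defends optimally?*

The answer rests on an asymmetry. An attacker can make a good action look bad, but cannot erase the fact that it was taken. In a multi-armed bandit, if the best arm has $m$ records in a log of size $n$, it is one of at most $n/m$ arms with that many records. The learner can test those arms online. In a large state space no record need ever repeat, so counting fails. We construct a substitute for counting that works for every finite class.

With $N$ genuine records and $C$ fakes, we prove that the minimax average regret is, up to logarithmic factors,

$$
\epsilon^\star=\min\Bigg\{1,\ \ \underbrace{\sqrt{\frac dm}+\frac Cm}_{\epsilon_{\rm off}},\ \ \underbrace{\frac{d+\sqrt{Cd}}{m}+\sqrt{\frac{(N+C)\,d}{mT}}}_{\epsilon_{\rm on}}\Bigg\}.\tag{1}
$$

**Table 1: Comparison of warm-start models and guarantees.**

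| Work | Problem class | Offline log | Online phase | Defense against a fake majority |
|---|---|---|---|---|
| Zeng et al. (2026) | multi-armed bandits | injected | ✓ | ✗ |
| Zhang et al. (2022) | linear MDPs | corrupted | ✗ | ✗ |
| Ye et al. (2023) | general value classes | corrupted | ✗ | ✗ |
| Song et al. (2024) | general value classes | clean, states only | ✓ | ✗ |
| This paper | general model classes | injected | ✓ | ✓ |

### 1.1 Our Contributions

- We give a *defense* attaining (1) under model realizability and single-policy coverage. It makes no structural assumption on exploration. The bound has no further dependence on the episode length or on the numbers of states and actions.
- We give *attacks on every learner* that match (1) at every budget. This determines the optimal attack cost. The term $\sqrt{Cd}/m$ is exactly what the attacker gains by reading the log.
- For contextual bandits, we show that *promotion is necessary and sufficient* in long deployments. Necessity does not require any mean to lie near a reward boundary.
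- We extend the defense to bandits with no reward model, and to policy selection when the budget is unknown.

### 1.2 Related Work

**Adversarial Attacks.** Jun et al. (2018) and Liu and Shroff (2019) studied reward poisoning of bandits. Zeng et al. (2025) introduced fake data injection, and Zeng et al. (2026) moved it to the warm-start log. We adopt their cost measure, the number of injected records.

**Robust and Hybrid Learning.** Lykouris et al. (2018) and Wang et al. (2024) defend against corrupted online feedback. Cheung and Lyu (2024) show that biased offline data cannot be used to improve uniformly on UCB without a bound on the bias. Zhang et al. (2022) and Ye et al. (2023) treat corrupted offline RL, with errors that grow with the corrupted fraction. Their adversaries may also alter genuine records.

For clean logs, the rate $\sqrt{d/m}$ is the familiar one for pessimism (Uehara and Sun, 2022). Song et al. (2023) combine clean logs with online interaction under a structural assumption. Closest in spirit is Song et al. (2024), who use only the logged states. Their main guarantee requires a log generated by an actual policy, a property that injection destroys.

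**Untrusted Data and Techniques.** Combining mostly false data with a little trusted data is the semi-verified model of Charikar et al. (2017). Lechner et al. (2025) separate adaptive from oblivious insertion in distribution learning.

Our covering procedure regularizes the stable lotteries of Cheng et al. (2020). Its use of stability is inspired by private set cover (Gupta et al., 2010) and by information-theoretic generalization bounds (Russo and Zou, 2016). The online phase combines optimistic maximum likelihood (Liu et al., 2023) with the coverability idea of Xie et al. (2023). The offline estimator uses robust pairwise tests in the tradition of Huber (1965) and Baraud et al. (2017).

## 2 Warm-Start Setup

An episode has $H$ steps and starts from a known distribution. Each state $s$ includes its step index. A *model* $M$ assigns to each pair $z=(s,a)$ a distribution $M(\cdot\mid z)$ over outcomes $y=(r,s')$. Rewards are nonnegative, and in every model the total reward from any state is at most one. All spaces are countable. Contextual bandits are the case $H=1$.

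The learner knows a finite class $\mathcal M$ containing the true model $M^\star$, and a finite class $\Pi$ of possibly randomized Markov policies. Let $d\ge\max\{1,\log(|\mathcal M||\Pi|)\}$. Write $J^M(\pi)$ for the expected total reward and $q^{M,\pi}(z)$ for the probability that an episode visits $z$. A superscript $\star$ refers to $M^\star$. For $f\ge0$, write $\|f\|=\sum_zf(z)$.

The clean log consists of $N\ge2$ independent records $(z,y)$, where $z$ is drawn from an unknown distribution $\mu$ and $y\sim M^\star(\cdot\mid z)$.

**Assumption 2.1 (Single-Policy Coverage).** For some $m\ge1$ and some comparator $\pi^\circ\in\Pi$,
$$N\mu(z)\ge m\,q^{\star,\pi^\circ}(z)\qquad\text{for all }z.$$

Thus the clean log contains, in expectation, the equivalent of $m$ episodes of $\pi^\circ$. In the usual terminology, the concentrability coefficient is at most $N/(mH)$.

The learner then plays arbitrary policies $\pi_1,\dots,\pi_T$ and observes genuine episodes. Its regret is
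$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(J^\star(\pi^\circ)-J^\star(\pi_t)\big).$$

## 3 Offline Attack Model

The attacker knows $M^\star$, $\mu$ and the learner's algorithm, but not the learner's random bits. It acts only before deployment.

**Definition 3.1 (Attack Cost).** An attack of cost $C$ adds at most $C$ arbitrary records, with rewards in $[0,1]$, to the clean log. An *informed* attack may depend on the clean log. A *blind* attack is independent of it.

The learner receives the union as an unordered multiset, so position does not reveal which records are fake. Put $n=N+C$. Until Section 4.4, the learner knows $N,m,C,T$, and whether attacks are restricted to be blind.

**Definition 3.2 (Optimal Attack Cost).** Fix $N,m,d,T$. For given classes $(\mathcal M,\Pi)$, consider the regret of the best learner against the worst instance satisfying Assumption 2.1 and the worst attack of cost $C$. Let $\mathcal R(C)$ be the supremum of this quantity over all $H$ and all classes of log-size at most $d$. Define
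$$\mathcal C^\star(\epsilon)=\min\{C:\mathcal R(C)\ge\epsilon T\}.$$

Steering a learner to a policy worse than $\pi^\circ$ causes regret, so our defenses also protect against targeted attacks. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(nT)$.

## 4 Defense and Attack Strategies

### 4.1 The Envelope Defense

The defense ignores all logged outcomes. From the logged pairs it builds an *envelope*: a function of small total mass that nearly dominates $mq^{\star,\pi^\circ}$. It then explores only under the envelope.

Let $f_1,\dots,f_K$ be nonnegative summable functions with $\log K\le d$. At each point $z$, rank the indices with $f_j(z)>0$ by decreasing $f_j(z)$, breaking ties by index. Write $j'\succ_zj$ if $j'$ precedes $j$. For weights $w\in[0,\infty)^K$, set
$$
u_{z,j}(w)=\int_0^1\exp\Big(-\sum_{j'\succ_zj}w_{j'}-\xi w_j\Big)\,d\xi
$$
for ranked $j$, and $u_{z,j}=0$ otherwise. If each $j'$ enters a contest $\mathrm{Poisson}(w_{j'})$ times, this is the chance that one extra entry of $j$ wins at $z$.

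> **Algorithm 1: Envelope Construction**
>
> **Input:** a multiset of points, functions $f_1,\dots,f_K$, and parameters $n,C'$.
>
> 1. Set $L=\lceil\log_2n\rceil$, $d_n=d+\log(n+3)$, $\eta=\min\{1/96,\sqrt{d_n/C'}\}$, $\kappa=1/(128L)$ and $\lambda_0=0$. (If $C'=0$, then $\eta=1/96$.)
> 2. Assign each point independently and uniformly to one of the blocks $D_1,\dots,D_L$.
> 3. For $i=1,\dots,L$, set the prices $c_j=\|(f_j-\lambda_{i-1})_+\|$ and solve
> $$w_j=\frac1K\exp\Big(\eta\sum_{z\in D_i}u_{z,j}(w)-\eta\kappa c_j\Big),\qquad j\in[K].\tag{2}$$
> Put each $j$ in $S_i$ independently with probability $1-e^{-w_j}$. Set $\lambda_i=\lambda_{i-1}\vee\max_{j\in S_i}f_j$.
> 4. **Return** $\lambda=\lambda_L$.

A candidate gains weight by explaining points better than its rivals, and pays for the mass it would add.

**Lemma 4.1 (Envelope Lemma).** Let the input consist of $N$ independent draws from $\mu$, a fixed multiset $F_0$, and a multiset $F$ that may depend arbitrarily on the draws. Suppose $\mathbb E|F|\le C'$, $N+|F_0|+C'\le n$, and $f_\circ\le N\mu$ for some index $\circ$. Then
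$$
\mathbb E\|\lambda\|=O(Ln),\qquad
\mathbb E\|(f_\circ-\lambda)_+\|=O\big(L(d_n+\sqrt{C'd_n})\big).
$$

> **Algorithm 2: Exploration under the Envelope**
>
> 1. Run Algorithm 1 on the logged pairs with the functions $\{mq^{M,\pi}\}_{M\in\mathcal M,\pi\in\Pi}$. Use $C'=C$ against informed attacks and $C'=0$ against blind ones.
> 2. Set $\nu=\lambda/m$, $\mathrm{out}(M,\pi)=\|(q^{M,\pi}-\nu)_+\|$ and $\beta=d+\log T$.
> 3. In episode $t$, let $\mathcal M_t$ contain the models whose log-likelihood on the previous *online* episodes is within $\beta$ of the maximum. Play $\pi_t$, where
> $$(M_t,\pi_t)\in\arg\max_{M\in\mathcal M_t,\ \pi\in\Pi}\big\{J^M(\pi)-2\,\mathrm{out}(M,\pi)\big\}.$$

**Theorem 4.2 (Upper Bound).** Under Assumption 2.1, for every $H$ and every attack of cost $C$:

1. Algorithm 2 has $\mathrm{Reg}=\tilde O(T\epsilon_{\rm on})$. Against blind attacks, the term $\sqrt{Cd}$ in $\epsilon_{\rm on}$ can be omitted.
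2. A learner that uses only the log has $\mathrm{Reg}=\tilde O(T\epsilon_{\rm off})$.

Hence $\mathcal R(C)=\tilde O(T\epsilon^\star)$.

*Proof Sketch.* One added point changes the law of $S_i$ by at most $\eta$ in KL divergence. The fakes can therefore cause only about $\eta C$ of overfitting, while regularization leaves about $d/\eta$ points uncovered. Balancing the two gives Lemma 4.1. Online, errors outside the envelope are paid for by the penalty. Errors inside it are learned as fast as in a problem with $\|\nu\|=\tilde O(n/m)$ actions. Part 2 applies pessimism to the models that survive clipped pairwise tests. ∎

### 4.2 Attacks on Every Learner

Let $\Lambda=\log(256nT^2)$ and $k=\lfloor d/(4\Lambda)\rfloor$.

**Theorem 4.3 (Lower Bound).** Suppose $N\ge64m$ and $d\ge8\Lambda^2$. Already for contextual bandits with binary rewards, and with a universal implied constant,
$$
\mathcal R(C)=\Omega\left(T\min\left\{1,\ \sqrt{\frac km}+\frac Cm,\ \frac{k+\sqrt{Ck}}m+\sqrt{\frac{nk}{mT}}\right\}\right).
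$$
For blind attacks, the bound holds with $\sqrt{Ck}$ omitted. The attacks do not depend on the learner.

*Proof Sketch.* A blind attacker makes about $n/m$ actions look alike in each of $k$ contexts. An informed attacker can do more. It builds many decoy policies, each fitted to fewer than $k$ genuine records, and uses each fake record to support many decoys at once. With $C$ fakes, about $\sqrt{Ck}$ genuine records become indistinguishable from the support of a decoy. ∎

The threshold $\sqrt{Ck}$ has the same form as the Johnson bound in list decoding (see Guruswami and Sudan, 1999).

In the next statement, $\gg$ means larger by a sufficiently large polylogarithmic factor.

**Corollary 4.4 (Optimal Attack Cost).** Let $N\ge64m$, $d\gg1$ and $m\gg d/\epsilon^2$, with $\epsilon$ below a universal constant. Put $T_\epsilon=Nd/(m\epsilon^2)$. Then
$$
\mathcal C^\star(\epsilon)=
\begin{cases}
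\tilde\Theta(\epsilon m)&\text{if }T\ll T_\epsilon,\text{ for either kind of attack},\\[2pt]
\tilde\Theta\big(\epsilon^2m\min\{m,T\}/d\big)&\text{if }T\gg T_\epsilon,\text{ for informed attacks},\\[2pt]
\tilde\Theta\big(\epsilon^2mT/d\big)&\text{if }T\gg T_\epsilon,\text{ for blind attacks}.
\end{cases}
$$

*Proof.* We ignore logarithmic factors. By Theorems 4.2 and 4.3, the attacker succeeds exactly when both $\epsilon_{\rm off}$ and $\epsilon_{\rm on}$ reach $\epsilon$. The first does so at $C\approx\epsilon m$. If $T\ll T_\epsilon$, the second exceeds $\epsilon$ already at $C=0$. If $T\gg T_\epsilon$, it reaches $\epsilon$ at the displayed budgets. These exceed $\epsilon m$, because $m,T\ge d/\epsilon^2$. ∎

The condition on $m$ says that the clean log alone would give accuracy $\epsilon$. For example, take constant $\epsilon$, constant $N/m$, and $T\ge N\gg d$. Every purely offline learner is defeated by $O(N)$ fakes. Defeating Algorithm 2 takes $\tilde\Omega(N^2/d)$ fakes, so it succeeds even when the genuine fraction of the log tends to zero.

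### 4.3 Promotion and Suppression

For bandits, define an attack's *promotion* as the sum of its fake rewards. Suppression, which injects the minimum reward, contributes nothing to this sum.

**Theorem 4.5 (Promotion Is Necessary and Sufficient).** Let $H=1$.

1. Under Assumption 2.1, for each $P\ge0$ there is a learner such that every informed attack with promotion at most $P$, and with any number of records, leaves
$$
\mathrm{Reg}=\tilde O\left(T\,\frac{d+\sqrt{Pd}}m+\sqrt{\frac{(N+P)dT}m}\right).
$$
Here $\tilde O$ hides only powers of $\log((N+P)T)$.
2. Under the conditions of Theorem 4.3, there are classes on which informed attacks of cost $C$, with all fake rewards equal to one, force every learner to have worst-case regret
$$
\Omega\left(T\min\left\{1,\ \frac Cm,\ \sqrt{\frac{Ck}{m\min\{m,T\}}}\right\}\right).
$$

In the regime $T\gg T_\epsilon$ of Corollary 4.4, pure promotion therefore attains the optimal informed cost. Conversely, an attack that defeats every learner needs promotion of that same order, up to logarithms.

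**Comparison to Zeng et al. (2026).** Against UCB, promotion is needed only when the target's mean is close to the lower reward boundary. Elsewhere, suppression is cheap and sufficient. Against a defending learner in a long deployment, suppression fails on every covered instance. The role of promotion also changes: our optimal attacks spread favorable records over many decoys instead of a single target.

### 4.4 Extensions

For bandits, the envelope defense needs no model.

**Theorem 4.6 (Model-Free Bandits).** Let $H=1$, with arbitrary unknown context and reward distributions, and let $d\ge\max\{1,\log|\Pi|\}$. Under Assumption 2.1, a learner given only $\Pi$ and the parameters $N,m,C,T$ attains the bounds of Theorem 4.2(1).

If the goal is to select a policy, the learner need not know whether it has been attacked.

**Corollary 4.7 (Unknown Budget).** Given only $\mathcal M,\Pi,T$ and a bound $\bar n\ge n$, a learner can output a mixture policy $\hat\pi$ after $T$ episodes with
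$$\mathbb E[J^\star(\pi^\circ)-J^\star(\hat\pi)]\le(\epsilon^\star+T^{-1/2})\,\mathrm{polylog}(\bar nT).$$

*Proof.* The two learners of Theorem 4.2 need only a lower bound on $m$ and upper bounds on $C$ and $n$. Run both for every guess of these parameters among the powers of two up to $4\bar n$, also allowing $C=0$. Split the episodes evenly among the runs. (If there are more runs than episodes, the claim is trivial.)

Output the uniform mixture of the policies from the run with the highest average reward. One guess is valid and correct up to constant factors. By Azuma's inequality, the largest deviation of a run's average reward from its mixture's value has expectation at most $T^{-1/2}\mathrm{polylog}(\bar nT)$. ∎

On a clean log, this protection adds only a dimension-free $T^{-1/2}$ term to the offline rate.

Lemma 4.1 is proved in Appendix A, Theorem 4.2 in Appendix B, Theorem 4.3 in Appendix C, and Theorems 4.5 and 4.6 in Appendix D.

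## 5 Concluding Remarks

A log that is mostly fake can still tell the learner where to explore. Using it this way, or using its outcomes robustly when there are few fakes, is minimax optimal up to logarithmic factors.

Our results are statistical. The algorithms enumerate the classes, and we make no claim of computational efficiency. The lower bounds are worst-case over classes, so structured classes may admit better defenses. The envelope relies on genuine records not being deleted, and for $H>1$ we need a realizable model class. Whether value-function approximation suffices is open.

## Appendix A: Proofs for the Envelope

We use two standard facts. If $Y$ is a sum of independent $[0,1]$-valued variables, then
$$
\mathbb Ee^{Y-2\mathbb EY}\le1,\qquad\mathbb Ee^{\mathbb EY/2-Y}\le1.\tag{3}
$$
For any laws $\mathbb P,\mathbb Q$ and bounded $W$, the Donsker–Varadhan inequality gives
$$
\mathbb E_{\mathbb P}W\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^W.\tag{4}
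$$

### A.1 One Stage

**Lemma A.1.** For every finite multiset $D$ and all nonnegative prices, equation (2) with block $D$ has a unique solution $w$. It satisfies:

1. $\kappa\sum_jw_jc_j\le|D|+1/\eta$.
2. $\sum_{z\in D}u_{z,j}(w)\le\kappa c_j+\big(d+\log(|D|+3)\big)/\eta$ for every $j$.
3. With the prices held fixed, adding a multiset $E$ to $D$ changes the law of the sampled set by at most $\eta|E|$ in KL divergence, in either direction.

*Proof.* Since $0\le u_{z,j}\le1$, the right side of (2) maps $[0,e^{\eta|D|}/K]^K$ continuously into itself. Brouwer's theorem gives a solution, which is strictly positive. Summing along the ranking at $z$ gives
$$
\langle u_z(w),w\rangle=1-\exp\Big(-\sum_{j\text{ ranked at }z}w_j\Big)\le1.\tag{5}
$$

For part 1, take logarithms in (2), multiply by $w_j$, and sum over $j$. Then apply (5) and $w_j\log(Kw_j)\ge-1/K$.

For part 2, (2) and (5) give $w_j\log(Kw_j)\le|D|$, so $w_j\le|D|+3$. Substitute this bound into the logarithm of (2).

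For part 3, we first show that for all nonnegative $w,v$,
$$
\langle u_z(w)-u_z(v),w-v\rangle\le0.\tag{6}
$$
Relabel the ranked indices as $1,\dots,K'$ in order. Let $W,V$ be the continuous piecewise linear functions on $[0,K']$ that start at zero and have slopes $w_j,v_j$ on $[j-1,j]$. Put
$$G=e^{-\min\{W,V\}},\qquad\Psi=|W-V|-1+e^{-|W-V|}\ge0.$$
The left side of (6) equals
$$
\int_0^{K'}(e^{-W}-e^{-V})(W'-V')=-\int_0^{K'}G\Psi'=-G(K')\Psi(K')+\int_0^{K'}G'\Psi.
$$
This is nonpositive because $G$ is positive and nonincreasing.

Now let $w$ and $v$ solve (2) for $D\uplus E$ and $D$, respectively. By (5) and (6),
$$
\sum_j(w_j-v_j)\log\frac{w_j}{v_j}
=\eta\sum_{z\in D}\langle u_z(w)-u_z(v),w-v\rangle+\eta\sum_{z\in E}\langle u_z(w),w-v\rangle\le\eta|E|.
$$
Taking $E=\emptyset$ proves uniqueness. The left side is the sum of the two KL divergences between the product Poisson laws with means $w$ and $v$. The sampled set is distributed as the support of such a Poisson vector, so data processing proves part 3. ∎

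### A.2 Proof of Lemma 4.1

We prove a slightly stronger statement for use in Appendix D. The prices in stage $i$ may be any fixed functions of $S_1,\dots,S_{i-1}$ with
$$
\|(f_j-\lambda_{i-1})_+\|\le c_j\le4\|(f_j-\lambda_{i-1})_+\|+b.\tag{7}
$$
The second bound of the lemma then increases by $O(b)$.

**Total mass.** Stage $i$ adds mass at most $\sum_{j\in S_i}c_j$, whose conditional mean is at most $\sum_jw_jc_j$. Lemma A.1(1) and $1/\eta\le96+\sqrt n$ give
$$\mathbb E\|\lambda\|\le128L(n+L/\eta)=O(Ln).$$

**Balanced blocks.** Write $\sigma_i=\|(f_\circ-\lambda_i)_+\|\le N$. By a Chernoff bound, some block receives fewer than $N/(2L)$ genuine draws with probability at most $Le^{-N/(8L)}$. This event contributes at most $8L^2=O(Ld_n)$ to $\mathbb E\sigma_L$.

From now on, condition on an assignment of the genuine indices to blocks that avoids this event. The assignment is independent of the values of the draws and of $F$.

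**A reference experiment.** Fix a stage $i$ whose block has $\alpha N$ genuine draws, so $\alpha\ge1/(2L)$. Let $g=(f_\circ-\lambda_{i-1})_+$. For the analysis, *mark* each genuine draw $z$ in this block independently with probability $g(z)/(N\mu(z))\le1$.

Call $z$ *missed* if $\max_{j\in S_i}f_j(z)<f_\circ(z)$, where the empty maximum is zero. Define:

- $B$, the number of marked draws;
- $X$, the number of marked draws that are missed;
- $\vartheta$, the fraction of the mass of $g$ on missed points, with $\vartheta=0$ if $g=0$.

Then $\sigma_i\le\vartheta\sigma_{i-1}$.

Let $\mathbb P$ be the joint law of the input, the blocks, $S_1,\dots,S_{i-1}$, the marks, and $S_i$. Define $\mathbb Q$ in the same way with two changes: every set is computed without the points of $F$, and $S_i$ is also computed without the marked draws. The chain rule and Lemma A.1(3) give
$$
\mathsf K:=\mathrm{KL}(\mathbb P\|\mathbb Q)\le\eta(C'+\mathbb EB).\tag{8}
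$$
Unsubscripted expectations are under $\mathbb P$.

Under $\mathbb Q$, the earlier sets are independent of the genuine draws in block $i$. Given those sets, $B$ is binomial with mean $\alpha\sigma_{i-1}$. Given also the positions of the marks and $S_i$, the marked draws are independent with law $g/\sigma_{i-1}$. Hence $X$ is conditionally $\mathrm{Bin}(B,\vartheta)$.

Apply (3) and (4), using $e^{x_+}\le1+e^x$ for the last inequality:
$$
\mathbb EB\le2\alpha\,\mathbb E\sigma_{i-1}+\mathsf K,\qquad
\mathbb E[\vartheta B]\le2\mathbb EX+2\mathsf K,\qquad
\mathbb E\big(\tfrac\alpha2\sigma_{i-1}-B\big)_+\le\mathsf K+1.
$$
The first inequality and (8) give $\mathsf K\le2\eta C'+4\eta\alpha\,\mathbb E\sigma_{i-1}$. Also,
$$\tfrac\alpha2\sigma_i\le\vartheta B+\big(\tfrac\alpha2\sigma_{i-1}-B\big)_+,$$
so the other two inequalities give
$$
\tfrac\alpha2\,\mathbb E\sigma_i\le2\mathbb EX+3\mathsf K+1.\tag{9}
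$$

**Contraction.** A marked point $z$ is missed only if $S_i$ contains neither $\circ$ nor any index ranked above $\circ$ at $z$. Under $\mathbb P$, this has conditional probability at most $u_{z,\circ}(w)$. This is the only step that uses the relation between the rankings and the functions, and it concerns only points with $f_\circ(z)>0$.

Lemma A.1(2), (7) and Jensen's inequality yield
$$\mathbb EX\le\kappa(4\mathbb E\sigma_{i-1}+b)+d_n/\eta.$$
Substitute into (9) and use $2/\alpha\le4L$:
$$
\mathbb E\sigma_i\le(32L\kappa+24\eta)\,\mathbb E\sigma_{i-1}+\frac b{16}+4L\Big(\frac{2d_n}\eta+6\eta C'+1\Big).
$$
The coefficient of $\mathbb E\sigma_{i-1}$ is at most $1/2$, and $\sigma_0\le N\le2^L$. Iterating and substituting the value of $\eta$ completes the proof. ∎

## Appendix B: Upper Bound Proofs

### B.1 Two Online Lemmas

Condition on the log and the envelope. Let $\mathbb E_t$ denote expectation given the history before episode $t$. Define
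$$\mathsf h_M^2(z)=\sum_y\Big(\sqrt{M(y\mid z)}-\sqrt{M^\star(y\mid z)}\Big)^2.$$
Let $e_M(z)$ be the total variation distance between the same two distributions, so $e_M^2\le\mathsf h_M^2\le2$.

**Lemma B.1.** For each $M$, let $Y_t(M)\in[0,2]$ be determined by the first $t$ episodes, with $Y_t(M)\le\sum_h\mathsf h_M^2(z_{t,h})$. With probability at least $1-3/T$, for all $t$,
$$M^\star\in\mathcal M_t,\qquad\sum_{t'\le t}\mathbb E_{t'}Y_{t'}(M)\le12\beta\quad\text{for all }M\in\mathcal M_t.$$

*Proof.* Let $Z_t(M)$ be the log-likelihood ratio of $M$ to $M^\star$ before episode $t$. The exponentials of
$$
Z_t(M),\qquad
\frac12Z_t(M)+\frac12\sum_{t'<t}\sum_h\mathsf h_M^2(z_{t',h}),\qquad
\sum_{t'<t}\Big(\frac14\mathbb E_{t'}Y_{t'}(M)-\frac12Y_{t'}(M)\Big)
$$
are supermartingales. For the second, use $\sum_y\sqrt{MM^\star}=1-\mathsf h_M^2/2$ at each step. For the third, use (3).

By Ville's inequality and a union bound, all three quantities stay below $\beta$ for every $M$ and $t$, with probability at least $1-3/T$. The first bound gives $M^\star\in\mathcal M_t$. For $M\in\mathcal M_t$ we have $Z_t(M)\ge-\beta$, so the second gives $\sum_{t'<t}Y_{t'}(M)\le3\beta$. The third then gives $\sum_{t'<t}\mathbb E_{t'}Y_{t'}(M)\le10\beta$. The term $t'=t$ adds at most $2\le2\beta$. ∎

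**Lemma B.2.** For numbers $\omega_t\ge0$ and $e_t\in[0,1]$,
$$
\sum_{t=1}^T\omega_te_t\le\frac1T\sum_t\omega_t+\Big(\log T\sum_t\sum_{t'\le t}\omega_t\omega_{t'}(e_t\wedge e_{t'})^2\Big)^{1/2}.
$$

*Proof.* Let $W(\gamma)=\sum_t\omega_t\mathbf 1\{e_t\ge\gamma\}$. The left side is $\int_0^1W$. The range $[0,1/T]$ contributes at most the first term. By Cauchy–Schwarz, the rest is at most $(\log T\int_0^1\gamma W(\gamma)^2d\gamma)^{1/2}$. Finally,
$$\int_0^1\gamma W(\gamma)^2d\gamma=\frac12\sum_{t,t'}\omega_t\omega_{t'}(e_t\wedge e_{t'})^2.\qquad∎$$

### B.2 Proof of Theorem 4.2(1)

Write $e_t=e_{M_t}$. Call step $h$ of episode $t$ *early* if $\sum_{h'<h}e_t(z_{t,h'})<1$. The sum of $e_t$ over the early steps is at most two. Let $\bar q_t(z)$ be the probability, under $M^\star$ and $\pi_t$, of visiting $z$ at an early step. Put $\omega_t=\min\{\nu,\bar q_t\}$.

**One episode.** Couple the trajectories of $\pi_t$ in $M_t$ and in $M^\star$. They share the initial state. While they agree, they share actions and their outcomes are maximally coupled. Let $\Sigma$ be the expected sum of $e_t(z_h)$ over the early steps reached while they agree.

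The probability of separating at an early step equals $\Sigma$. Separating at a later step requires that sum to be at least one, so this also has probability at most $\Sigma$. Moreover,
$$
\Sigma\le\sum_z\min\{q^{M_t,\pi_t}(z),\bar q_t(z)\}\,e_t(z)\le\mathrm{out}(M_t,\pi_t)+\sum_z\omega_t(z)e_t(z).
$$
Total rewards lie in $[0,1]$, so $J^{M_t}(\pi_t)-J^\star(\pi_t)\le2\Sigma$. If $M^\star\in\mathcal M_t$, the choice of $(M_t,\pi_t)$ therefore gives
$$
J^\star(\pi^\circ)-J^\star(\pi_t)\le2\,\mathrm{out}(M^\star,\pi^\circ)+2\sum_z\omega_t(z)e_t(z).\tag{10}
$$

**Summing over episodes.** Apply Lemma B.1 with $Y_t(M)$ equal to the sum of $(e_t\wedge e_M)^2$ over the early steps of episode $t$. On its event, taking $M=M_t$ gives
$$\sum_{t'\le t}\sum_z\omega_{t'}(z)\big(e_{t'}(z)\wedge e_t(z)\big)^2\le12\beta.$$
Apply Lemma B.2 at each $z$, bound $\omega_t(z)$ by $\nu(z)$, and use Cauchy–Schwarz over $z$. This yields
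$$\sum_t\sum_z\omega_t(z)e_t(z)\le\|\nu\|+\sqrt{12\|\nu\|T\beta\log T}.$$
Sum (10) and take expectations:
$$
\mathrm{Reg}\le2T\,\mathbb E\,\mathrm{out}(M^\star,\pi^\circ)+2\mathbb E\|\nu\|+2\sqrt{12T\beta\log T\;\mathbb E\|\nu\|}+3.
$$

Now use Lemma 4.1 with $f_\circ=mq^{\star,\pi^\circ}$. For an informed attack, the fakes form $F$. For a blind attack, condition on the fakes and let them form $F_0$. We obtain
$$\mathbb E\|\nu\|=\tilde O(n/m),\qquad\mathbb E\,\mathrm{out}(M^\star,\pi^\circ)=\tilde O\big((d+\sqrt{C'd})/m\big).$$
If $n/m\le T$, then $n/m\le\sqrt{nT/m}$ and the claim follows. Otherwise $\epsilon_{\rm on}\ge1$ and the claim is trivial. ∎

### B.3 Proof of Theorem 4.2(2)

Let $\tau=\sqrt{\beta/m}$. We may assume $\tau\le1/8$, since the claim is otherwise trivial.

**The learner.** For models $M,M'$, define the following functions of $(z,y)$, with $0/0=0$:
$$
\rho=\frac{M'-M}{M'+M},\qquad
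g=\max\{-\tau,\min\{\rho,\tau\}\},\qquad
\psi_{M,M'}=g-\sum_{y'}\frac{M(y'\mid z)+M'(y'\mid z)}2\,g(z,y').
$$
Then $|\psi_{M,M'}|\le2\tau$ and $\psi_{M',M}=-\psi_{M,M'}$.

Put $\zeta=4\beta+2\tau C$. Retain $M$ if, for every $M'$, the sum of $\psi_{M,M'}$ over the log is at most $\zeta$. In every episode, play a policy $\hat\pi$ that maximizes the minimum value over retained models. If none is retained, play arbitrarily.

**Retained models.** Take $M'=M^\star$ and define
$$\Gamma_M(z)=\sum_y(M^\star-M)g=\sum_y(M^\star+M)\rho g.$$
We have $\sum_yM^\star g^2\le\Gamma_M\le2\tau\le1/4$. For a genuine record, $\psi=\psi_{M,M^\star}$ therefore satisfies
$$\mathbb E[\psi\mid z]=\Gamma_M/2,\qquad\mathbb E[\psi^2\mid z]\le\Gamma_M+\Gamma_M^2/4\le\tfrac{17}{16}\Gamma_M.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{-\psi/4}\le\exp(-\mathbb E_\mu\Gamma_M/20)$.

The fakes change any sum by at most $2\tau C$. By Markov's inequality and a union bound, with probability at least $1-1/T$,
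$$\sum_{(z,y)\text{ in the log}}\psi_{M,M^\star}(z,y)\ge\frac N5\,\mathbb E_\mu\Gamma_M-\zeta\qquad\text{for all }M.$$
On this event $M^\star$ is retained, by antisymmetry. Every retained $M$ has $N\mathbb E_\mu\Gamma_M\le10\zeta$, so Assumption 2.1 gives
$$
\Gamma^\circ:=\sum_zq^{\star,\pi^\circ}(z)\Gamma_M(z)\le10\zeta/m.\tag{11}
$$

**Value error.** Fix a retained $M$. Let $V,Q$ be the value functions of $\pi^\circ$ in $M$, and put $\delta(z,y)=r+V(s')-Q(z)$. Then $|\delta|\le2$ and $\sum_yM\delta=0$.

Where $|\rho|>\tau$, we have $|\rho\delta|\le2\rho g/\tau$. Elsewhere, $|\rho\delta|\le2\rho g/\tau+\tau\delta^2/8$ and $M+M^\star\le4M^\star$. Hence
$$
\Big|\sum_yM^\star\delta\Big|\le\sum_y(M+M^\star)|\rho\delta|\le\frac{2\Gamma_M}\tau+\frac\tau2\sum_yM^\star\delta^2.\tag{12}
$$

Run $\pi^\circ$ in $M^\star$. Write $\delta_h=\delta(z_h,y_h)$ and $\Xi=\sum_h\mathbb E\big|\mathbb E[\delta_h\mid z_h]\big|$. Define
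$$X_h=\sum_{h'<h}r_{h'}+V(s_h),\qquad X_h'=\sum_{h'<h}r_{h'}+Q(z_h).$$
Then $X_{h+1}=X_h'+\delta_h$, and $X_h$ is the conditional mean of $X'_h\in[0,2]$ before the action is drawn. Telescoping the means gives $|J^\star(\pi^\circ)-J^M(\pi^\circ)|\le\Xi$.

For second moments,
$$\mathbb EX_{h+1}^2\ge\mathbb EX_h^2-4\,\mathbb E\big|\mathbb E[\delta_h\mid z_h]\big|+\mathbb E\delta_h^2.$$
Since $0\le X_{H+1}\le1$, we obtain $\sum_h\mathbb E\delta_h^2\le1+4\Xi$. Summing (12) along the episode now gives
$$\Xi\le2\Gamma^\circ/\tau+\tau/2+2\tau\Xi.$$
With $\tau\le1/8$ and (11), this implies $\Xi\le3\Gamma^\circ/\tau+\tau\le121\tau+60C/m$.

Taking minima over retained models,
$$J^\star(\hat\pi)\ge\min_MJ^M(\hat\pi)\ge\min_MJ^M(\pi^\circ)\ge J^\star(\pi^\circ)-121\tau-60C/m.$$
The failure event adds at most one to the regret. ∎

## Appendix C: Lower Bound Proofs

In each construction, $\Pi$ contains one optimal policy per model, $\pi^\circ$ is optimal for the true model, and we average over a uniformly random true model. The hypotheses give $k\ge\Lambda+4$ and $2(k+1)\Lambda\le d$. The second inequality ensures that every class below has log-size at most $d$.

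Theorem 4.3 follows by taking the larger of the bounds in the next two lemmas.

### C.1 Making Actions Look Alike

**Lemma C.1.** Blind attacks force regret $\Omega\big(T\min\{1,\ \sqrt{k/m}+C/m,\ \sqrt{nk/(mT)}\}\big)$.

*Proof.* Take $k$ equally likely contexts and $A=\lfloor n/(4m)\rfloor\ge16$ actions, so $4m\le n/A\le8m$. Set
$$
\epsilon=\min\left\{\frac14,\ \frac C{16m}+\frac1{16}\sqrt{\frac{kA}n},\ \frac1{16}\sqrt{\frac{kA}T}\right\},\qquad
\epsilon'=\Big(\epsilon-\frac C{16m}\Big)_+.
$$
In model $\theta\in[A]^k$, action $a$ in context $x$ has Bernoulli reward with mean $\frac12+\epsilon\mathbf 1\{a=\theta_x\}$. Let $Q_\theta$ be the law of a record with $(x,a)$ uniform and Bernoulli reward of mean $\frac12+\epsilon'\mathbf 1\{a=\theta_x\}$.

**The logging distribution.** Define
$$\bar w(x,a)=\frac n{kA}\big(1-2(\epsilon-\epsilon')\mathbf 1\{a=\theta_x\}\big).$$
Then $\bar w\ge mq^{\star,\pi^\circ}$ and $\|\bar w\|\ge n-16m(\epsilon-\epsilon')\ge N$. Let $N\mu$ be the convex combination of these two functions that has mass $N$. Assumption 2.1 holds.

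Let $G_\theta$ be the law of a clean record. Since $(1-2(\epsilon-\epsilon'))(\frac12+\epsilon)\le\frac12+\epsilon'$ and $\epsilon'\le\epsilon$, we have $NG_\theta\le nQ_\theta$. Thus $nQ_\theta=NG_\theta+CF_\theta$ for some law $F_\theta$.

**The attack.** Draw $N'\sim\mathrm{Bin}(n,N/n)$. If $N'\ge N$, inject $N'-N$ draws from $G_\theta$ and $n-N'$ draws from $F_\theta$. Otherwise, do nothing.

An *ideal* log, consisting of $N'$ draws from $G_\theta$ and $n-N'$ from $F_\theta$, is an i.i.d. sample from $Q_\theta$. It can be coupled to equal the real log whenever $N'\ge N$. This event has probability at least $1/2$, because an integer mean of a binomial is also its median (Kaas and Buhrman, 1980).

**Regret.** Suppose the learner receives the ideal log. Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the whole interaction when $\theta_x=a$. Let $\mathbb P_0$ be its law when all rewards in context $x$, logged and online, have mean $1/2$.

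For $\gamma\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\gamma))\le3\gamma^2$. The chain rule gives
$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{3(n\epsilon'^2+T\epsilon^2)}{kA}\le\frac6{256}.$$
By Pinsker's inequality, for every $t$,
$$\frac1A\sum_a\mathbb E_{\mathbb P_a}\pi_t(a\mid x)\le\frac1A+\sqrt{\frac3{256}}\le\frac14.$$

The regret with the ideal log is therefore at least $\frac34\epsilon T$. The sum inside the definition of regret always lies in $[0,\epsilon T]$. So the regret with the real log is at least $\frac34\epsilon T-\frac12\epsilon T=\frac14\epsilon T$. ∎

### C.2 Hiding the Truth among Decoys

**Lemma C.2.** Informed attacks with all fake rewards equal to one force regret $\Omega\big(T\min\{1,(k+\sqrt{Ck})/m\}\big)$. The case $C=0$ applies to blind attacks as well.

*Proof.* Choose a prime $p\in[128T^2,256T^2]$. Set
$$v_0=\max\{k-2,\ \sqrt{(k-1)C}/e\},\qquad\epsilon=\min\{1,\ v_0/(10m)\}.$$

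**The instance.** The actions are $\mathbb F_p\cup\{\bot\}$. With probability $1-\epsilon$ the context is *idle*: all rewards are zero, and every policy in $\Pi$ plays $\bot$. Otherwise it is *active*, and equals a uniform element
$$x=(u_j,b_j)_{j\in[p]}\in(\mathbb F_p^k\times\mathbb F_p)^p.$$
For $(j,\theta)\in[p]\times\mathbb F_p^k$, let $\pi_{j,\theta}(x)=\langle u_j,\theta\rangle+b_j$. The corresponding model pays one for this action and zero for all others.

The logging policy follows $\pi^\circ$ with probability $m/N$ and otherwise plays $\bot$. Assumption 2.1 holds. The number $v$ of clean records with reward one has mean $\epsilon m$, so $\Pr(v>v_0)\le1/10$. The count $v$ is independent of the model. Given $v$, the zero-reward records are independent of the model and of the positive records. Condition on a value $v\le v_0$.

**A symmetric experiment.** Draw the following independently and uniformly:

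- an index $I\in[p]$;
- vectors $\theta_1,\dots,\theta_p\in\mathbb F_p^k$;
- subsets $E_1,\dots,E_p\subseteq[v+C]$, each of size $v$;
- actions $a_i\in\mathbb F_p$ and vectors $u_{ij}\in\mathbb F_p^k$, for $i\in[v+C]$ and $j\in[p]$.

Set $b_{ij}=a_i-\langle u_{ij},\theta_j\rangle$ if $i\in E_j$. Otherwise draw $b_{ij}$ independently and uniformly. Record $i$ has context $(u_{ij},b_{ij})_j$, action $a_i$ and reward one. The index $I$ is independent of all the records and of all the $\theta_j$.

We claim that $(I,\theta_I)$ and the records indexed by $E_I$ are jointly within total variation $1/10$ of the true model and its $v$ positive clean records.

In both experiments, the model, the actions and the vectors $u_{ij}$ are independent and uniform, and they determine the $b_{iI}$ in the same way. In the real experiment, the remaining $b_{ij}$ are independent and uniform. In the symmetric experiment, condition also on the subsets and average over $\theta_j$ for $j\ne I$. The same then holds, provided that for each $j\ne I$ the vectors $(u_{ij})_{i\in E_j\cap E_I}$ are linearly independent.

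It remains to bound the probability that this condition fails. If $v\le k-2$, every intersection has size at most $k-2$. Otherwise $v\le\sqrt{(k-1)C}/e$, and for $j\ne I$,
$$
\Pr(|E_j\cap E_I|\ge k-1)\le\binom v{k-1}\Big(\frac v{v+C}\Big)^{k-1}\le\Big(\frac{ev^2}{(k-1)C}\Big)^{k-1}\le e^{-(k-1)}.
$$
A list of at most $k-2$ uniform vectors in $\mathbb F_p^k$ is dependent with probability at most $2p^{-3}$. The total failure probability is at most $pe^{-(k-1)}+2p^{-2}\le1/10$, which proves the claim.

**The attack.** The attacker samples the symmetric experiment conditioned on two events: $(I,\theta_I)$ is the true model, and the records indexed by $E_I$ are the positive clean records. It injects the other $C$ records. It does nothing if $v>v_0$ or if the conditioning event has probability zero.

By the claim, the joint law of the model and the positive records in the attacked log is within $1/10$ of the symmetric one.

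**Regret.** In the symmetric experiment, condition on the log and on all the $\theta_j$, so that $I$ remains uniform. Consider a run of the learner in which every online reward is reported as zero. Its actions are independent of $I$, and it agrees with the real run up to and including the first correct action.

On a fresh active context, the $p$ values $\pi_{j,\theta_j}(x)$ are independent and uniform. Their empirical distribution $\hat p$ satisfies
$$\mathbb E\max_a\hat p(a)\le\Big(\mathbb E\sum_a\hat p(a)^2\Big)^{1/2}\le\sqrt{2/p}\le\frac1{8T}.$$
Hence, given that round $t$ is active, the learner has made a correct choice by the end of that round with probability at most $1/8$.

In the real experiment, its success probability in an active round is thus at most $\frac1{10}+\frac1{10}+\frac18<\frac12$. The regret is at least $\epsilon T/2$. ∎

## Appendix D: Analysis for Contextual Bandits

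### D.1 Proof of Theorem 4.5

**Part 1.** When $H=1$, the occupancy $q^\pi$ does not depend on the model. Let $\bar r_M(z)$ be the mean reward, and write $\bar r^\star=\bar r_{M^\star}$.

Keep each logged record independently with probability equal to its reward. The expected number of kept fakes is at most $P$. Treat each discarded genuine record as a dummy point at which all functions vanish. Such points have no effect on Algorithm 1. The genuine input is then $N$ independent draws from a law with mass $\mu(z)\bar r^\star(z)$ at each $z$.

Apply Lemma 4.1 to the functions $mq^\pi\bar r_M$, with $C'=P$ and size parameter $N+P$. For $\nu=\lambda/m$, it gives
$$
\mathbb E\|\nu\|=\tilde O\Big(\frac{N+P}m\Big),\qquad
\mathbb E\|(q^{\pi^\circ}\bar r^\star-\nu)_+\|=\tilde O\Big(\frac{d+\sqrt{Pd}}m\Big).\tag{13}
$$

In round $t$, choose $(M_t,\pi_t)\in\mathcal M_t\times\Pi$ to maximize $\|\min\{q^\pi\bar r_M,\nu\}\|$. Put
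$$\bar r_t=\bar r_{M_t},\qquad\Delta_t=(\bar r_t-\bar r^\star)_+,\qquad\omega_t=\min\{q^{\pi_t},\nu/\bar r_t\},$$
with $\omega_t=0$ where $\bar r_t=0$. The maximum equals $\sum_z\omega_t\bar r_t$, which is at most $J^\star(\pi_t)+\sum_z\omega_t\Delta_t$. If $M^\star\in\mathcal M_t$, it follows that
$$J^\star(\pi^\circ)-J^\star(\pi_t)\le\|(q^{\pi^\circ}\bar r^\star-\nu)_+\|+\sum_z\omega_t\Delta_t.$$

Cauchy–Schwarz gives $(\bar r_t-\bar r^\star)^2\le2(\bar r_t+\bar r^\star)\mathsf h_{M_t}^2$, so $\Delta_t^2\le4\bar r_t\mathsf h_{M_t}^2$. Hence
$$\omega_t\omega_{t'}(\Delta_t\wedge\Delta_{t'})^2\le4\nu\,q^{\pi_{t'}}\mathsf h_{M_t}^2.$$
Apply Lemma B.1 with $Y_t(M)=\mathsf h_M^2(z_t)$, then Lemma B.2 at each $z$, then Cauchy–Schwarz over $z$. With probability at least $1-3/T$,
$$\sum_t\sum_z\omega_t\Delta_t\le1+\sqrt{48\|\nu\|T\beta\log T}.$$
Taking expectations and using (13) proves part 1.

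**Part 2.** Lemma C.2 covers the case $m\le T$. For $T<m$, set
$$\epsilon=\min\Big\{1,\ \frac C{16m},\ \sqrt{\frac{Ck}{16mT}}\Big\},\qquad A=\lceil4+4\epsilon T/k\rceil.$$
Take $k$ active contexts, each of probability $\epsilon/k$, and one idle context. The actions are $[A]\cup\{\bot\}$. Model $\theta\in[A]^k$ pays one exactly for action $\theta_x$ in active context $x$. Draw $\theta$ uniformly, and use the idle behavior and logging policy of Lemma C.2.

For each clean record $(x,\theta_x,1)$, the attacker injects $(x,a,1)$ for all other $a\in[A]$, provided the total fits its budget. The expected total is $\epsilon m(A-1)\le C/2$, so it fits with probability at least $1/2$. This event is independent of $\theta$, and on it the attacked log is independent of $\theta$.

Compare with a run that reports zero rewards in context $x$. The chance of playing $\theta_x$ on a given visit is at most $1/A$ times the expected number of visits to $x$ so far, including the current one. This is at most $(1+\epsilon T/k)/A\le1/4$. The regret is therefore at least $\frac38\epsilon T$. ∎

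### D.2 Proof of Theorem 4.6

Let $\mathsf D$ be the context distribution, let $\pi^1,\dots,\pi^K$ be the policies, and set $f_j(x,a)=m\mathsf D(x)\pi^j(a\mid x)$.

**Building the envelope.** The learner ranks indices at $(x,a)$ by $\pi^j(a\mid x)$. This is the correct ranking wherever $\mathsf D(x)>0$, which suffices by Appendix A.2.

At every stage, the envelope has the form $m\mathsf D(x)\ell(a\mid x)$, where $\ell$ is the known pointwise maximum of the selected policies. The exact price of $j$ is $m\,\mathbb E\phi_j(x)$, where
$$\phi_j(x)=\sum_a\big(\pi^j(a\mid x)-\ell(a\mid x)\big)_+\in[0,1].$$

Before each stage, spend $T_1=\lceil\sqrt{T\beta}\rceil$ rounds observing fresh contexts. (If $LT_1>T$, the theorem is trivial.) Let $\hat\phi_j$ be the empirical mean of $\phi_j$, and use the prices
$$c_j=m(2\hat\phi_j+2\beta/T_1).$$
By (3), condition (7) holds with $b=4m\beta/T_1$, except with probability at most $2/T$ per stage.

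For the analysis, replace invalid prices by exact ones. This changes the regret by $O(L)$. Given the fresh contexts, the prices are then fixed functions of the earlier sets, so Appendix A.2 applies. For the final envelope and $\nu=\lambda/m$,
$$\mathbb E\|\nu\|=\tilde O(n/m),\qquad\mathbb E\phi_\circ=\tilde O\Big(\frac{d+\sqrt{C'd}}m+\sqrt{\frac dT}\Big).$$

**Online learning.** We use a clipped form of EXP4 (Auer et al., 2002), with the variance bound of McMahan and Streeter (2009). Maintain exponential weights $p_j$ with rate $\gamma$, and play $\bar\pi=\sum_jp_j\pi^j$. After observing $(x,a,r)$, use the losses
$$\hat g_j=\phi_j(x)+\frac{\min\{\pi^j(a\mid x),\ell(a\mid x)\}}{\bar\pi(a\mid x)}\,(1-r).$$

The conditional mean of $\hat g_j$ lies between $1-J^\star(\pi^j)$ and $1-J^\star(\pi^j)+\mathbb E_x\phi_j$. Since $\min\{\pi^j,\ell\}^2\le\pi^j\ell$, the conditional mean of $\sum_jp_j\hat g_j^2$ is at most $2+2\|\nu\|$.

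For nonnegative losses, the regret of exponential weights is at most $(\log K)/\gamma+\frac\gamma2\sum_t\sum_jp_{t,j}\hat g_{t,j}^2$. Therefore
$$\mathrm{Reg}\le O(LT_1)+T\,\mathbb E\phi_\circ+\frac d\gamma+\gamma T\big(1+\mathbb E\|\nu\|\big).$$
Taking $\gamma=\sqrt{dm/(nT)}$ proves the theorem. ∎
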